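\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{example}[theorem]{\textbf{Example}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Convexity of R\'enyi Divergence of Moving Index $q\in(1,2]$ along Heat Flow on Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat flow $\phi_t$ on a finite product of probability spaces, in which each coordinate is resampled at rate one. For nonnegative data, we prove that $\log\|\phi_t\|_q$ is a convex function of $1/q$ along the curves $q-1=(p-1)e^{t}$, as long as $1<p\le q\le2$. Equivalently, the R\'enyi divergence of this moving index is convex in $e^{-t}$. Nothing is assumed about the factors or their number, so the result also holds where hypercontractivity fails. On the uniform Boolean cube, convexity in $1/q$ holds along Bonami's curves $q-1=(p-1)e^{2t}$, which gives a second-order form of Bonami's inequality for $q\le2$. The rate $1$ is optimal for general product spaces, the rate $2$ is optimal for the cube, and in both cases the endpoint $q=2$ is sharp. Consequences include an inequality between three norms of a single function and monotonicity of the log-Sobolev deficit. On the cube, in the same range of indices, we also prove a sharp version beyond the hypercontractive regime, with Bernoulli product densities as extremizers. The proof combines an exact formula for the second derivative with a discrete Bochner inequality that reduces it to one coordinate.
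\end{abstract}

\section{Introduction}

Two classical facts describe entropy along a diffusion. The first derivative has a sign, and under a curvature condition so does the second. The second fact underlies the Bakry--\'Emery method \cite{BE} and Costa's concavity theorem for entropy power \cite{Costa,Villani}. For jump processes, Caputo, Dai Pra and Posta \cite{CDP} studied it under the name of convex entropy decay.

For R\'enyi and Tsallis entropies, that is, for $L^q$ norms, the first-order theory is hypercontractivity \cite{Bonami,Nelson,Gross}: the norm $\|\phi_t\|_{q(t)}$ decreases even when the index $q(t)$ grows at a suitable rate. At second order, Sun \cite{Sun} recently proved that Tsallis entropy of fixed index $q\in[1,3]$ is concave along the Euclidean heat flow in every dimension. Wu and Yu \cite{WY} treated R\'enyi entropy of fixed index $q\in[1,2]$ and extended both results to manifolds with a curvature condition. See \cite{WYG} for dimension one.

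This suggests asking whether hypercontractivity itself has a second-order form, particularly on the product spaces where it is most often used. There are three obstacles. The arguments of \cite{Sun,WY} rest on the chain rule, which jump processes lack. A convexity statement has the semigroup on both sides, so the usual induction on coordinates by Minkowski's inequality does not apply directly. Finally, there is no first-order theory valid on all product spaces, since the hypercontractive constants degenerate with the mass of the smallest atom \cite{Wolff}.

We show that a second-order statement nevertheless holds on \emph{every} product space. Let $T_\rho$ be the noise operator, which keeps each coordinate with probability $\rho$ and otherwise resamples it. If $\phi\ge0$, $1<p<q<r\le2$ and $\frac1q=\frac{1-\theta}p+\frac\theta r$, then
\begin{equation}\label{eq:intro1}
\big\|T_{\frac{p-1}{q-1}}\phi\big\|_q\le\|\phi\|_p^{1-\theta}\,\big\|T_{\frac{p-1}{r-1}}\phi\big\|_r^{\theta}.
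\end{equation}
On the uniform cube $\{-1,1\}^n$ both noise parameters may be replaced by their square roots. For $r=2$ this reads, in terms of Fourier--Walsh coefficients,
\begin{equation}\label{eq:intro2}
\big\|T_{\sqrt{\frac{p-1}{q-1}}}\phi\big\|_q\le\|\phi\|_p^{1-\theta}\Big(\sum_{S}(p-1)^{|S|}\widehat\phi(S)^2\Big)^{\theta/2}.
\end{equation}
By Bonami's inequality the right side is at most $\|\phi\|_p$. Thus \eqref{eq:intro2} improves the $(p,q)$ case of that inequality by an explicit factor.

\paragraph{The Bochner framework and the present method}
Our starting point is the substitution $u=\phi^{q/2}$ of \cite{Sun}. For $1\le q\le2$ it splits the second time derivative into the term $\int(\Delta u)^2$ and the Bochner term $\int u^2\|\nabla^2\log u\|^2$. We find a splitting that needs no chain rule and allows the index to move. Its first part is a variance. In the remaining part, the interaction of two distinct coordinates is nonnegative for $q\le2$, by one application of the weighted arithmetic--geometric mean inequality. Symmetrizing over a pair of commuting moves is an idea from \cite{CDP}, which was used for power entropies of fixed index in \cite{JY}. What is left involves one coordinate. For an arbitrary probability space it reduces to an inequality for an explicit function of one real variable.

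\paragraph{Use of the results}
Stein's interpolation theorem \cite{Stein} compares operator norms, and so says nothing when the operator is unbounded. Inequality \eqref{eq:intro1} compares three norms of one function. For example, if a given $\phi\ge0$ satisfies $\|T_{p-1}\phi\|_2\le\|\phi\|_p$, whose left side is a spectral quantity, then $\|T_{(p-1)/(q-1)}\phi\|_q\le\|\phi\|_p$ for all $q\in[p,2]$. This is relevant on spaces where hypercontractivity holds only for restricted classes of functions \cite{KLLM,NPY}. The theorem also passes to Poisson and Gaussian limits, and Costa's theorem is recovered from the Gaussian limit as $q\to1$.

\paragraph{Related work and scope}
Differentiating a norm along a moving index is due to Gross \cite{Gross}. The curves in \eqref{eq:intro1} occur in two first-order results. One is the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen \cite{MOS}, which concerns indices below one and is also independent of the measure. The other is hypercontractivity for decreasing Poisson functionals \cite{NPY}. Polyanskiy and Samorodnitsky \cite{PS} on the cube, and Courtade \cite{Courtade} in Gaussian space, refined hypercontractivity by improving the bound on the first derivative. We have not found a second-derivative statement with moving index for jump processes in the literature. The Shannon endpoint of our main theorem is a convex entropy decay inequality in the sense of \cite{CDP}, and we do not claim that endpoint as new. All our inequalities concern nonnegative functions and indices at most $2$.

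\paragraph{Notation}
We write $\E$ for integration against the reference probability measure, $\|\phi\|_q=(\E\phi^q)^{1/q}$, and $\Ent\phi=\E[\phi\log\phi]-\E\phi\,\log\E\phi$. Throughout,
\[
s=\frac1q,\qquad q'=\frac q{q-1}=\frac1{1-s},\qquad \delta=2s-1 .
\]
Thus $1<q\le2$ means $\frac12\le s<1$, or $0\le\delta<1$. Convex functions may take the value $+\infty$.

\paragraph{Organization}
Section \ref{sec:main} states the results and computes the second derivative. Section \ref{sec:red} reduces its sign to one coordinate. Section \ref{sec:est} proves the one-coordinate inequalities, the main theorem, its sharpness and its corollaries. Section \ref{sec:cube} proves the sharp theorem on the cube, and Section \ref{sec:concl} concludes.

\section{Problem Set Up and Main Results}\label{sec:main}

Let $(\Omega,\mu)=\prod_{i=1}^n(\Omega_i,\mu_i)$ be a product of arbitrary probability spaces, and let $\E_i$ denote integration in the $i$-th coordinate. For $0\le\rho\le1$ put
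\[
T_\rho=\prod_{i=1}^n\big(\rho I+(1-\rho)\E_i\big),\qquad L_i=\E_i-I,\qquad L=\sum_{i=1}^nL_i .
\]
The initial datum $\phi_0$ is always measurable, nonnegative and not almost everywhere zero. Its heat flow is $\phi_t=T_{e^{-t}}\phi_0$, which solves $\partial_t\phi_t=L\phi_t$ when $\phi_0$ is integrable. The \emph{uniform cube} is the case $\Omega_i=\{-1,1\}$ with $\mu_i$ uniform.

\begin{definition}
For a probability density $\phi$ with respect to $\mu$ and $q>1$, the R\'enyi divergence is $D_q(\phi)=q'\log\|\phi\|_q$. For bounded $\phi$ it tends to $\Ent\phi$ as $q\to1$.
\end{definition}

\paragraph{Convexity of R\'enyi Divergence}
Call an exponent $\gamma$ \emph{admissible} in either of the following cases:
\begin{itemize}
\item $\Omega$ is an arbitrary product space and $\gamma\ge1$;
\item $\Omega$ is the uniform cube and $\gamma\ge\frac12$.
\end{itemize}

\begin{theorem}\label{thm:main}
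Let $\gamma$ be admissible, let $\alpha,\beta\ge0$ be not both zero, and put $v(s)=\alpha+\frac{\beta}{q-1}$. Then for every $\phi_0$ the function
\begin{equation}\label{eq:Psi}
\Psi(s)=\log\big\|T_{v(s)^\gamma}\phi_0\big\|_{1/s}
\end{equation}
is convex on the interval $\{s\in[\frac12,1):v(s)\le1\}$.
\end{theorem}

The case $\beta=0$ is H\"older's inequality. The case $\alpha=0$, $\beta=p-1$ is the curve $q-1=(p-1)e^{t/\gamma}$.

A function $F$ on an interval of positive numbers is convex exactly when $xF(1/x)$ is, and $v$ is affine in $q'$. Hence, for $\beta>0$ and $\E\phi_0=1$, the theorem says that
\begin{equation}\label{eq:renyi}
v\longmapsto D_{1+\beta/(v-\alpha)}\big(T_{v^\gamma}\phi_0\big)\quad\text{is convex on }[\alpha+\beta,1].
\end{equation}
The restrictions on $\gamma$ and $q$ cannot be relaxed.

\begin{proposition}[Sharpness]\label{prop:sharp}
Take $\alpha=0$.
\begin{itemize}
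\item[(i)] If $0<\gamma<1$, the conclusion of Theorem \ref{thm:main} fails for some $\beta$ on some two-point space. If $0<\gamma<\frac12$, it fails for some $\beta$ on the uniform two-point space.
\item[(ii)] Let $\gamma>0$, $0<\beta\le1$ and $r>2$. On some two-point space there is a $\phi_0$ for which $\Psi$ is not convex on $[\frac1r,\frac12]$. For $\gamma=\frac12$ the space can be taken uniform.
\end{itemize}
\end{proposition}

We record three consequences.

\begin{corollary}[Three norms]\label{cor:three}
Let $\gamma$ be admissible, $1<p<q<r\le2$ and $\frac1q=\frac{1-\theta}p+\frac\theta r$. Given $v\in[\frac{p-1}{r-1},1]$, define $\bar v$ by $\frac{\bar v}{q'}=\frac{1-\theta}{p'}+\frac{\theta v}{r'}$. Then
\[
\|T_{\bar v^\gamma}\phi_0\|_q\le\|\phi_0\|_p^{1-\theta}\,\|T_{v^\gamma}\phi_0\|_r^\theta .
\]
For $v=\frac{p-1}{r-1}$ one has $\bar v=\frac{p-1}{q-1}$, which gives \eqref{eq:intro1} and \eqref{eq:intro2}.
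\end{corollary}

\begin{corollary}[Log-Sobolev deficit]\label{cor:def}
Let $\Omega$ be finite, $\gamma$ admissible, $\phi_0>0$ and $1<p<2$. Put $q(t)=1+(p-1)e^{t/\gamma}$ and
\[
\mathcal D_q(\phi)=\frac1{\E\phi^q}\Big(\frac{\gamma q^2}{q-1}\,\E\big[-\phi^{q-1}L\phi\big]-\Ent(\phi^q)\Big).
\]
Then $\mathcal D_{q(t)}(\phi_t)$ is nonincreasing as long as $q(t)\le2$, and
\begin{equation}\label{eq:lsi}
\mathcal D_p(\phi_0)\ge\frac{2p}{2-p}\log\frac{\|\phi_0\|_p}{\|T_{(p-1)^\gamma}\phi_0\|_2}.
\end{equation}
\end{corollary}

With $\gamma=1$, \eqref{eq:lsi} is a log-Sobolev inequality with a remainder term, and none of its constants depends on $\mu$.

\begin{corollary}[Poisson and Gaussian limits]\label{cor:lim}
The conclusion of Theorem \ref{thm:main} also holds in the following two settings.
\begin{itemize}
\item $\mu$ is the Poisson law of mean $\nu>0$, $\gamma\ge1$, and $T_\rho f(k)$ is the mean of $f(\mathrm{Bin}(k,\rho)+\mathrm{Poi}((1-\rho)\nu))$, with independent summands.
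\item $\mu$ is the standard Gaussian law on $\mathbb R^d$, $\gamma\ge\frac12$, and $T_\rho f(x)=\int f(\rho x+\sqrt{1-\rho^2}\,y)\,d\mu(y)$.
\end{itemize}
\end{corollary}

The next example shows that the index in \eqref{eq:renyi} has to move.

\begin{example}\label{ex}
Let $n=1$ and $\phi_0=1_A/\varepsilon$, where $\mu(A)=\varepsilon$. Then $T_\rho\phi_0=\rho\phi_0+1-\rho$. For fixed $q>1$ and $\rho\in(0,1]$,
\begin{equation}\label{eq:ex}
\log\|T_\rho\phi_0\|_q=(1-s)\log(1/\varepsilon)+\log\rho+o(1)\qquad(\varepsilon\to0).
\end{equation}
So for each fixed index $q>1$ and small $\varepsilon$, the divergence $D_q(T_\rho\phi_0)$ is not convex in $\rho$. The same formula shows that, for $q>p$, no bound $\|T_\rho\phi\|_q\le C\|\phi\|_p$ holds uniformly in $\mu$.
\end{example}

\paragraph{Sharp Convexity on the Cube}
On the uniform cube, $T_\rho$ is not a contraction from $L^p$ to $L^r$ once $\rho^2>\frac{p-1}{r-1}$. In that regime there is a finer statement, which depends on $n$ and has nonconstant extremizers. Fix $\kappa\in(0,1)$, and define $h=h(s)>0$ and $\eta(s)$ by
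\begin{equation}\label{eq:curve}
\tanh(sh)\tanh((1-s)h)=\kappa,\qquad \eta(s)=\tanh(sh).
\end{equation}

\begin{theorem}\label{thm:cube}
The function $\eta$ is increasing. Let $\Omega$ be the uniform cube and $1<p<2$. For every $\phi_0$, the function
\begin{equation}\label{eq:cube}
s\longmapsto\log\big\|T_{\eta(s)/\eta(1/p)}\phi_0\big\|_{1/s}-n\log\|1+\eta(s)x_1\|_{1/s}
\end{equation}
is convex on $[\frac12,\frac1p]$. It vanishes identically for $\phi_0=\prod_i(1+\eta(1/p)x_i)$.
\end{theorem}

Thus any three points of the curve give a three-norm inequality whose best constant is attained by a Bernoulli product density, as in Mrs.\ Gerber's lemma \cite{WZ}. We have $\eta(s)^2\sim\kappa/(q-1)$ as $\kappa\to0$, and $\eta(s)\to1$ as $\kappa\to1$. So for $p<r\le2$, every $\rho\in(0,1)$ with $\rho^2>\frac{p-1}{r-1}$ equals $\eta(1/r)/\eta(1/p)$ for some $\kappa$.

\paragraph{Nonlinear Transform}
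Suppose now that $\Omega$ is finite. For a positive function $w$ and $0<s<1$, define
\begin{equation}\label{eq:abm}
a=\frac{Lw^s}{w^s},\qquad b=\frac{Lw^{1-s}}{w^{1-s}},\qquad c=a-b,\qquad m=(1-s)a+sb,
\end{equation}
and
\begin{equation}\label{eq:GJB}
G(w)=-\E[wa],\qquad J(w)=-\E[wc\log w],\qquad B(w)=\E[wcm].
\end{equation}
Since $L$ is symmetric, $\E[wc]=0$. Hence $G$, $J$ and $B$ are homogeneous of degree one in $w$.

For $\phi_0>0$ we use these quantities with the probability density
\[
w=\phi_t^q/\E\phi_t^q,\qquad \ell=\log w .
\]
We write $\av\cdot$, $\Var$ and $\Cov$ for mean, variance and covariance under $w\,d\mu$.

\begin{lemma}\label{lem:second}
Let $\Omega$ be finite and $\phi_0>0$. Let $t(s)\ge0$ be smooth, with derivatives $\dot t,\ddot t$, and put $\Psi(s)=\log\|\phi_{t(s)}\|_{1/s}$. Then $\Psi'=-\av\ell-\dot t\,G$ and
\begin{equation}\label{eq:second}
\Psi''=\frac1s\Var(\dot t\,m-\ell)+\mathcal R(w),\qquad \mathcal R:=\dot t^2B+2\dot t\,J-\ddot t\,G .
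\end{equation}
\end{lemma}

\begin{remark}
For comparison, take $L=\Delta$ on $\mathbb R^d$ and $u=\sqrt w$. The chain rule gives $m=4s(1-s)\Delta u/u$ and
\[
B=8\delta s(1-s)\int\Big((\Delta u)^2+\Delta u\,\frac{\|\nabla u\|^2}u\Big)dx .
\]
This integral is the Bochner term of \cite{Sun}. In that setting $G$ and $J$ are both multiples of $\int\|\nabla u\|^2$. For jump processes they are different functionals, and the main task is to bound $J$ by $B$ and $G$.
\end{remark}

\begin{pf}[Proof of Lemma \ref{lem:second}]
Put $\psi(t,s)=s\log\E\phi_t^{1/s}$. Since $\phi_t$ is a constant multiple of $w^s$, we have $a=L\phi_t/\phi_t$, which does not depend on $s$. Differentiation gives
\[
\psi_t=\av a=-G,\qquad \psi_s=-\av\ell,\qquad \partial_t\ell=\frac{a-\av a}s,\qquad \partial_s\ell=-\frac{\ell-\av\ell}s .
\]
Also $\partial_ta=L^2\phi_t/\phi_t-a^2$, and by symmetry $\av{L^2\phi_t/\phi_t}=\E[w^{1-s}L^2w^s]=\av{ab}$. Therefore
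\[
\psi_{ss}=\frac1s\Var\ell,\qquad \psi_{ts}=-\frac1s\Cov(a,\ell),\qquad \psi_{tt}=\frac1s\Var a-\av{ac}.
\]
Substitute $a=m+sc$ and use $\av c=0$. This gives
\[
\psi_{ts}=-\frac1s\Cov(m,\ell)+J,\qquad
\psi_{tt}=\frac1s\Var m+2\av{mc}+s\av{c^2}-\av{mc}-s\av{c^2}=\frac1s\Var m+B .
\]
Now \eqref{eq:second} follows from $\Psi''=\dot t^2\psi_{tt}+2\dot t\psi_{ts}+\psi_{ss}+\ddot t\psi_t$.
\end{pf}

\section{Reduction to One Coordinate}\label{sec:red}

We first check that the hypotheses of Lemma \ref{lem:second} cost nothing.

\begin{lemma}\label{lem:finite}
It suffices to prove Theorems \ref{thm:main} and \ref{thm:cube} for finite $\Omega$ and $\phi_0>0$.
\end{lemma}

\begin{pf}
Convexity is preserved by pointwise limits. By monotone convergence applied to $\min(\phi_0,k)$, we may assume that $\phi_0$ is bounded. Then $\phi_0$ is an $L^2$ limit of functions $f_k$, each measurable with respect to a product of finite partitions of the $\Omega_i$. Replacing $f_k$ by $\max(f_k,1/k)$, we may take $f_k>0$. On $f_k$ the operator $T_\rho$ acts as the noise operator of the finite product space formed by the cells of positive measure. Finally, $\|T_\rho f_k-T_\rho\phi_0\|_q\le\|f_k-\phi_0\|_2$ for $q\le2$.
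\end{pf}

Let $\Omega$ be finite. Write $G_i(w)$, $J_i(w)$, $B_i(w)$ for the functionals \eqref{eq:GJB} of the single space $(\Omega_i,\mu_i)$, applied to $w$ with the other coordinates frozen. They are functions of those other coordinates.

\begin{proposition}[Discrete Bochner inequality]\label{prop:tensor}
For $w>0$ and $\frac12\le s<1$,
\[
G(w)=\sum_i\E\,G_i(w),\qquad J(w)=\sum_i\E\,J_i(w),\qquad B(w)\ge\sum_i\E\,B_i(w).
\]
\end{proposition}

\begin{pf}
Define $a_i,b_i,c_i,m_i$ by \eqref{eq:abm} with $L_i$ in place of $L$. Their sums over $i$ are $a,b,c,m$. This proves the two identities. It also shows that it is enough to prove
\[
K_{ij}:=\E[w(c_im_j+c_jm_i)]\ge0\qquad(i\ne j).
\]

Let $X,X'$ be independent with law $\mu$, and put $w_{00}=w(X)$. Let $w_{10}$, $w_{01}$, $w_{11}$ be the values of $w$ after replacing $X_i$ by $X_i'$, after replacing $X_j$ by $X_j'$, and after both replacements. Since $\E[wc_i]=0$, we may replace $m_j$ by $m_j+1$. As $X_i'$ and $X_j'$ are independent,
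\[
\E[wc_im_j]=\E\left[w_{00}\Big(\Big(\frac{w_{10}}{w_{00}}\Big)^s-\Big(\frac{w_{10}}{w_{00}}\Big)^{1-s}\Big)
\Big((1-s)\Big(\frac{w_{01}}{w_{00}}\Big)^s+s\Big(\frac{w_{01}}{w_{00}}\Big)^{1-s}\Big)\right].
\]
Add the same expression with $i$ and $j$ exchanged, and write $P=w_{10}w_{01}$. The result is
\[
K_{ij}=\E\Big[2(1-s)w_{00}^{-\delta}P^s-2s\,w_{00}^{\delta}P^{1-s}+\delta\big(w_{10}^sw_{01}^{1-s}+w_{10}^{1-s}w_{01}^s\big)\Big].
\]

Exchanging $X_i$ with $X_i'$, or $X_j$ with $X_j'$, preserves the joint law. Doing both fixes $P$ and turns $w_{00}$ into $w_{11}$. The first exchange alone turns $w_{10}^sw_{01}^{1-s}$ into $w_{00}^sw_{11}^{1-s}$. The second alone turns $w_{10}^{1-s}w_{01}^s$ into the same product. Hence
\[
K_{ij}=2\,\E\Big[(1-s)\,w_{11}^{-\delta}P^s+\delta\,w_{00}^sw_{11}^{1-s}-s\,w_{00}^\delta P^{1-s}\Big].
\]
The weights $(1-s)/s$ and $\delta/s$ are nonnegative with sum one, and
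\[
\big(w_{11}^{-\delta}P^s\big)^{(1-s)/s}\big(w_{00}^sw_{11}^{1-s}\big)^{\delta/s}=w_{00}^\delta P^{1-s}.
\]
By the weighted arithmetic--geometric mean inequality, the integrand is nonnegative.
\end{pf}

\section{Estimation of the Second Derivative of $\log\|\phi_t\|_q$}\label{sec:est}

In this section $\frac12\le s<1$, except in the proof of Proposition \ref{prop:sharp}(ii). Note that $4s(1-s)=1-\delta^2$. The theorem will follow from the two inequalities
\begin{equation}\label{eq:key}
(1-s)J\le G,\qquad 2s(1-s)J\le\gamma B+\delta G .
\end{equation}
We begin with a scalar estimate.

\begin{lemma}\label{lem:scalar}
For all real $\xi$,
\[
F(\xi):=\delta e^\xi+2(1-s)e^{s\xi}-2se^{(1-s)\xi}-se^{\delta\xi}+(1-s)e^{-\delta\xi}+2\delta-2s(1-s)\xi\big(e^{s\xi}-e^{(1-s)\xi}\big)\ge0 .
\]
\end{lemma}

\begin{pf}
Put $\chi(x)=e^{-x}-1+x\ge0$. Expanding the products shows that
\[
F(\xi)=\delta\big(e^{s\xi}-1\big)\big(e^{(1-s)\xi}-1\big)+\big(e^{(1-s)\xi}-e^{s\xi}\big)\big[(1-s)\chi(s\xi)+s\chi((1-s)\xi)\big].
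\]
Both terms are nonnegative for $\xi\le0$. It therefore suffices to show that $F(\xi)\ge F(-\xi)$ for $\xi\ge0$. This holds if all odd derivatives of the entire function $F$ at $0$ are nonnegative.

From the definition of $F$,
\[
F^{(2j+1)}(0)=\delta-\delta^{2j+1}-j(1-\delta^2)\big(s^{2j}-(1-s)^{2j}\big).
\]
This vanishes for $j=0$. For $j\ge1$, insert $s=\frac{1+\delta}2$ and use the binomial theorem to get
\[
F^{(2j+1)}(0)=j(1-\delta^2)\sum_{i=0}^{j-1}\Big(\frac1j-\pi_i\Big)\delta^{2i+1},\qquad \pi_i=2^{1-2j}\binom{2j}{2i+1}.
\]
The weights $\pi_i$ have sum one and are symmetric under $i\mapsto j-1-i$. So $\delta^{2i+1}$ may be replaced in the sum by $y_i=\frac12(\delta^{2i+1}+\delta^{2j-2i-1})$. As $|2i+1-j|$ increases, $\pi_i$ decreases, while $y_i$ does not decrease, by convexity of $x\mapsto\delta^x$ on $(0,\infty)$. Chebyshev's sum inequality gives $\sum_i\pi_iy_i\le\frac1j\sum_iy_i$, as required.
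\end{pf}

\begin{proposition}[One arbitrary coordinate]\label{prop:one}
Let $n=1$, let $\Omega$ be finite and let $w>0$. Then \eqref{eq:key} holds for every $\gamma\ge1$.
\end{proposition}

\begin{pf}
Put $Z_\tau=\E w^\tau$ and $Z_\tau'=\E[w^\tau\log w]$. Here $a=Z_sw^{-s}-1$ and $b=Z_{1-s}w^{s-1}-1$. By homogeneity we may assume $Z_{1-s}=1$. Then $wc=Z_sw^{1-s}-w^s$, and
\[
G=Z_1-Z_s,\qquad J=Z_s'-Z_sZ_{1-s}',\qquad B=(1-s)Z_s^2Z_{-\delta}+\delta Z_s-sZ_\delta .
\]
Apply Jensen's inequality to the random variable $w^{1-s}$, which has mean one, and to the convex functions $x^{s/(1-s)}$, $x^{-\delta/(1-s)}$ and $x\log x$. This gives
\begin{equation}\label{eq:jensen}
Z_s\ge1,\qquad Z_{-\delta}\ge1,\qquad Z_{1-s}'\ge0 .
\end{equation}
The first inequality of \eqref{eq:key} follows:
\[
(1-s)J\le\E[w^s\log w^{1-s}]\le\E[w^s(w^{1-s}-1)]=G .
\]

Both $w^\delta$ and $w^{1-s}$ are nondecreasing functions of $w$, and their product is $w^s$. Hence $Z_\delta=Z_\delta Z_{1-s}\le Z_s$. With \eqref{eq:jensen} this gives $B\ge(1-s+\delta-s)Z_s=0$. So it is enough to prove the second inequality of \eqref{eq:key} for $\gamma=1$. We have
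\[
B+\delta G-2s(1-s)J=(1-s)Z_s^2Z_{-\delta}-sZ_\delta+\delta Z_1-2s(1-s)\big(Z_s'-Z_sZ_{1-s}'\big).
\]
By \eqref{eq:jensen}, the two nonlinear terms are bounded below by linear ones:
\[
Z_s^2Z_{-\delta}\ge Z_s^2+Z_{-\delta}-1\ge2Z_s+Z_{-\delta}-2,\qquad Z_sZ_{1-s}'\ge Z_{1-s}' .
\]
Insert these bounds and subtract $2s(Z_{1-s}-1)=0$. We obtain
\[
B+\delta G-2s(1-s)J\ge\E F(\log w),
\]
which is nonnegative by Lemma \ref{lem:scalar}.
\end{pf}

On a uniform bit, every positive probability density has the form $w=e^{\pm kx}/\cosh k$ with $k\ge0$. By symmetry we may take the plus sign. Then
\[
a=\tfrac12(e^{-2skx}-1),\qquad b=\tfrac12(e^{-2(1-s)kx}-1),\qquad wc=-x\,\frac{\sinh\delta k}{\cosh k}.
\]
Moreover $m(1)-m(-1)=-M(k)$, where
\begin{equation}\label{eq:M}
M(k)=(1-s)\sinh2sk+s\sinh2(1-s)k=\sinh k\cosh\delta k-\delta\cosh k\sinh\delta k .
\end{equation}
It follows that
\begin{equation}\label{eq:bit}
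G=\frac{\cosh k-\cosh\delta k}{2\cosh k},\quad J=\frac{k\sinh\delta k}{\cosh k},\quad B=\frac{M(k)\sinh\delta k}{2\cosh k},\quad
\Var(\dot t\,m-\ell)=\frac{(\dot t\,M(k)+2k)^2}{4\cosh^2k}.
\end{equation}

\begin{proposition}[One uniform bit]\label{prop:bit}
On a uniform bit, \eqref{eq:key} holds for every $\gamma\ge\frac12$.
\end{proposition}

\begin{pf}
The first inequality is part of Proposition \ref{prop:one}. Since $B\ge0$, we may take $\gamma=\frac12$ in the second. By \eqref{eq:bit}, it reads
\[
(1-\delta^2)k\sinh\delta k\le\tfrac12M(k)\sinh\delta k+\delta(\cosh k-\cosh\delta k).
\]
Each term on the right is at least half of the left side. For the first, $\sinh x\ge x$ gives $M(k)\ge(1-\delta^2)k$. For the second, compare the coefficients of $k^{2j}/(2j)!$ for $j\ge1$:
\[
\delta(1-\delta^{2j})=(1-\delta^2)\sum_{i=0}^{j-1}\delta^{2i+1}\ge j(1-\delta^2)\delta^{2j-1}.
\]
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
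By Lemma \ref{lem:finite}, assume that $\Omega$ is finite and $\phi_0>0$. Propositions \ref{prop:one} and \ref{prop:bit} give \eqref{eq:key} in each coordinate. Proposition \ref{prop:tensor} then gives \eqref{eq:key} on $\Omega$.

The curve is $t(s)=-\gamma\log v(s)$, with $v=\alpha+\beta s/(1-s)$. Put $\lambda=1-\alpha/v\in[0,1]$. Then
\[
\dot t=-\frac{\gamma\lambda}{s(1-s)},\qquad \ddot t=\frac{\gamma\lambda(\lambda-2s)}{s^2(1-s)^2}.
\]
Therefore
\[
\mathcal R=\frac{\gamma\lambda}{s^2(1-s)^2}\Big[\lambda\big(\gamma B+\delta G-2s(1-s)J\big)+2s(1-\lambda)\big(G-(1-s)J\big)\Big]\ge0 .
\]
By Lemma \ref{lem:second}, $\Psi''\ge0$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:sharp}]
(i) Suppose that the conclusion holds on a finite space for a given $\gamma$ and all $\beta$. Let $\E\phi_0=1$, and let $\beta\to0$ in \eqref{eq:renyi}. Then $v\mapsto\Ent(T_{v^\gamma}\phi_0)$ is convex on $(0,1]$. It tends to $0$ as $v\to0$, so
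\[
\Ent(T_\rho\phi_0)\le\rho^{1/\gamma}\Ent\phi_0 .
\]
Fix $\rho=\frac12$. For the datum of Example \ref{ex}, the ratio $\Ent(T_\rho\phi_0)/\Ent\phi_0$ tends to $\rho$ as $\varepsilon\to0$. So the inequality fails for small $\varepsilon$ if $\gamma<1$. For $\phi_0=1+\varepsilon x$ on a uniform bit the ratio tends to $\rho^2$, and the inequality fails for small $\varepsilon$ if $\gamma<\frac12$.

(ii) For the datum of Example \ref{ex}, formula \eqref{eq:ex} gives
\[
\Psi(s)-(1-s)\log(1/\varepsilon)\longrightarrow\gamma\log\frac{\beta s}{1-s}.
\]
The limit is strictly concave on $(0,\frac12]$, so $\Psi$ is not convex on $[\frac1r,\frac12]$ for small $\varepsilon$. On a uniform bit,
\[
\log\|1+zx\|_q=\frac{q-1}2z^2+\frac{(q-1)(3-q-q^2)}{12}z^4+O(z^6).
\]
For $\gamma=\frac12$ and $\phi_0=1+\varepsilon x$, this gives
\[
\Psi(s)=\frac{\beta\varepsilon^2}2+\frac{\beta^2\varepsilon^4}{12}\Big(\frac s{1-s}-\frac1s-2\Big)+O(\varepsilon^6).
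\]
The function in parentheses has second derivative $2(1-s)^{-3}-2s^{-3}$, which is negative for $s<\frac12$. Again convexity fails for small $\varepsilon$.
\end{pf}

\begin{pf}[Proof of Corollaries \ref{cor:three} and \ref{cor:def}]
For Corollary \ref{cor:three}, choose $\alpha,\beta$ with $\alpha+\frac\beta{p-1}=1$ and $\alpha+\frac\beta{r-1}=v$. The bounds on $v$ say exactly that $\alpha,\beta\ge0$. Since $(1-s)v(s)$ is affine in $s$, we have $v(1/q)=\bar v$. Apply Theorem \ref{thm:main} at the points $1/r<1/q<1/p$.

For Corollary \ref{cor:def}, take $\alpha=0$ and $\beta=p-1$. Lemma \ref{lem:second} gives $\Psi'(s)=\mathcal D_q(\phi_t)$. This is nondecreasing in $s$, and so nonincreasing in $t$. Inequality \eqref{eq:lsi} is the tangent inequality $\Psi(\frac1p)-\Psi(\frac12)\le(\frac1p-\frac12)\Psi'(\frac1p)$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:lim}]
In both settings $T_\rho$ is a Markov operator preserving $\mu$. As in Lemma \ref{lem:finite}, we may assume that the datum $f\ge0$ is bounded. In the Gaussian case we may also assume that it is smooth with bounded derivatives. It suffices to find functions $f_n$ on product spaces for which $\gamma$ is admissible and $\|T_\rho f_n\|_q\to\|T_\rho f\|_q$.

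In the Poisson case take $\{0,1\}^n$ with $\mu_i(1)=\nu/n$, and $f_n(x)=f(\sum_ix_i)$. At a point with $\sum_ix_i=k$, the value of $T_\rho f_n$ is the mean of
\[
f\big(\mathrm{Bin}(k,\rho+(1-\rho)\nu/n)+\mathrm{Bin}(n-k,(1-\rho)\nu/n)\big).
\]
This converges boundedly to $T_\rho f(k)$. The law of $\sum_ix_i$ converges to $\mu$ in total variation, so the norms converge.

In the Gaussian case take the uniform cube $(\{-1,1\}^d)^n$, put $S_n(x)=n^{-1/2}\sum_ix_i\in\mathbb R^d$, and let $f_n=f(S_n)$. Given $x$, the noisy bits are independent and bounded. Each has variance $1-\rho^2$ and mean $\rho$ times its initial value. Lindeberg's replacement argument gives $T_\rho f_n(x)=(T_\rho f)(S_n(x))+O(n^{-1/2})$, uniformly in $x$. The norms then converge by the central limit theorem.
\end{pf}

\begin{remark}[The Shannon endpoint and Costa's theorem]
Let $X$ have a bounded, compactly supported density on $\mathbb R^d$. Let $Y$ be an independent standard Gaussian vector, and let $H(t)$ be the differential entropy of $X+\sqrt t\,Y$. Take $\alpha=0$ and $\gamma=\frac12$ in the Gaussian case of \eqref{eq:renyi}, and let $\beta\to0$. This shows that the entropy of $\sqrt v\,X+\sqrt{1-v}\,Y$ is concave in $v$. Applied to $X/\sqrt\tau$ with $v=\tau/(\tau+t)$, this reads
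\[
(\tau+t)H''+2H'\le\frac d{2(\tau+t)}\qquad(t>0,\ \tau\ge0),
\]
where $\tau=0$ follows by continuity. Since $0<H'\le d/(2t)$, we may choose $\tau+t=d/(2H')$. We obtain $H''\le-\frac2d(H')^2$, which is Costa's inequality \cite{Costa}.
\end{remark}

\section{Sharp Convexity along Heat Flow on the Cube}\label{sec:cube}

We now prove Theorem \ref{thm:cube}. Fix $s\in(\frac12,1)$ and real numbers $\dot t<0$ and $\ddot t$. By \eqref{eq:bit}, the value of $\mathcal R$ at the one-bit density $e^{\pm kx}/\cosh k$ is
\[
W(k)=\frac{\big(\dot t^2M(k)+4\dot t\,k\big)\sinh\delta k-\ddot t\,(\cosh k-\cosh\delta k)}{2\cosh k}.
\]

\begin{lemma}\label{lem:min}
If $h>0$ and $W'(h)=0$, then $W(k)\ge W(h)$ for all $k\ge0$.
\end{lemma}

\begin{pf}
We use a standard fact about entire power series. If $Q_j>0$ and $P_j/Q_j$ is monotone in $j$, then $\sum P_jz^j/\sum Q_jz^j$ is monotone in the same direction for $z>0$. Indeed, the numerator of its derivative is $\sum_{i<j}(j-i)(P_jQ_i-P_iQ_j)z^{i+j-1}$.

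Put $y=\cosh k/\cosh\delta k$. By \eqref{eq:M}, $dy/dk=M(k)/\cosh^2\delta k>0$ for $k>0$. Consider
\[
N:=2y\,\big(W(k)-W(h)\big)=\dot t^2M(k)\tanh\delta k+4\dot t\,k\tanh\delta k-\big(\ddot t+2W(h)\big)y+\ddot t .
\]
Both $N$ and its derivative vanish at $k=h$. So it suffices to show that $N$ is convex as a function of $y$. Since $\dot t<0$, this follows if $M\tanh\delta k$ is convex in $y$ and $k\tanh\delta k$ is concave in $y$.

First,
\[
\frac{d}{dy}\big(M\tanh\delta k\big)=\delta+\frac{kM'(k)}{M(k)}\cdot\frac{\sinh2\delta k}{2k}.
\]
Both factors are positive and increasing in $k$. For the first factor this follows from the fact above, since $M$ is an odd series with positive coefficients.

Second,
\[
\frac d{dy}\big(k\tanh\delta k\big)=\frac{\sinh2\delta k+2\delta k}{2M(k)}.
\]
The coefficients of $k^{2j+1}/(2j+1)!$ in the numerator and the denominator are
\[
P_0=4\delta,\qquad P_j=(2\delta)^{2j+1}\ \ (j\ge1),\qquad Q_j=(1-\delta^2)\big[(1+\delta)^{2j}+(1-\delta)^{2j}\big].
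\]
We have $P_1/P_0=2\delta^2\le1+\delta^2=Q_1/Q_0$. The sequence $Q_j$ is log-convex, so for $j\ge1$,
\[
\frac{Q_{j+1}}{Q_j}\ge\frac{Q_2}{Q_1}=4\delta^2+\frac{(1-\delta^2)(1+3\delta^2)}{1+\delta^2}\ge4\delta^2=\frac{P_{j+1}}{P_j}.
\]
Thus $P_j/Q_j$ is nonincreasing, and so is the quotient of the two series.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cube}]
The product in \eqref{eq:curve} increases from $0$ to $1$ with positive derivative in $h>0$. So $h(s)$ is well defined and smooth on $(0,1)$. Put $t(s)=\log\eta(1/p)-\log\eta(s)$. Logarithmic differentiation of $\tanh(sh)=\eta$ and of $\tanh((1-s)h)=\kappa/\eta$ gives
\[
2(h+s\dot h)=-\dot t\sinh2sh,\qquad 2(-h+(1-s)\dot h)=\dot t\sinh2(1-s)h .
\]
Eliminating $\dot h$, we obtain
\begin{equation}\label{eq:match}
\dot t\,M(h)+2h=0 .
\end{equation}
In particular $\dot t<0$, so $\eta$ is increasing and $t(s)\ge0$ for $s\le1/p$.

We next show that $h(s)$ is a critical point of $W$. For $z$ near $1$ let
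\[
\Theta(s,z)=\log\|1+z\eta(s)x\|_{1/s}.
\]
This is the function $\Psi$ of Lemma \ref{lem:second} for the one-bit datum $1+z\eta(1/p)x$. Now $1+\eta x$ is proportional to $e^{shx}$. So $(1+\eta x)^{q-1}$ is proportional to $e^{(1-s)hx}$, and hence to $1+(\kappa/\eta)x$. It follows that
\[
\partial_z\Theta(s,1)=\frac{\E[(1+\eta x)^{q-1}\eta x]}{\E[(1+\eta x)^q]}=\frac\kappa{1+\kappa}.
\]
This does not depend on $s$, so $\partial_z\partial_s^2\Theta(s,1)=0$.

Fix $s\in(\frac12,\frac1p)$ and put $k(z)=s^{-1}\operatorname{artanh}(z\eta(s))$. Then $k(1)=h$ and $k'(1)>0$. By \eqref{eq:second} and \eqref{eq:bit},
\[
\partial_s^2\Theta(s,z)=\frac{\big(\dot t\,M(k(z))+2k(z)\big)^2}{4s\cosh^2k(z)}+W(k(z)).
\]
By \eqref{eq:match}, the first term and its $z$-derivative vanish at $z=1$. Therefore
\[
W(h)=\partial_s^2\Theta(s,1),\qquad W'(h)=0 .
\]
Lemma \ref{lem:min} and homogeneity now give $\mathcal R(g)\ge W(h)\,\E g$ for every positive function $g$ of one bit.

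Finally let $\phi_0>0$ on the cube, as Lemma \ref{lem:finite} allows, and put $\Psi(s)=\log\|\phi_{t(s)}\|_{1/s}$. By Lemma \ref{lem:second}, Proposition \ref{prop:tensor} and $\E w=1$,
\[
\Psi''(s)\ge\mathcal R(w)\ge\sum_{i=1}^n\E\big[W(h)\,\E_iw\big]=n\,\partial_s^2\Theta(s,1).
\]
So \eqref{eq:cube} is convex on $(\frac12,\frac1p)$, and by continuity on the closed interval. For $\phi_0=\prod_i(1+\eta(1/p)x_i)$ we have $\phi_{t(s)}=\prod_i(1+\eta(s)x_i)$, and \eqref{eq:cube} vanishes.
\end{pf}

\section{Conclusion}\label{sec:concl}

For nonnegative data and indices in $(1,2]$, the norm $\|\phi_t\|_q$ is log-convex in $1/q$ along $q-1=(p-1)e^t$ on every product space, and along Bonami's curves on the uniform cube. Monotonicity of the norm along such curves depends on the smallest atom of the measure, while convexity holds for every measure. On the cube, the same reduction to one coordinate gives best constants beyond the hypercontractive regime.

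Several questions are left open. We have not determined the least exponent $\gamma$ that works for a given nonuniform factor, nor an analogue of Theorem \ref{thm:cube} for larger alphabets. Lemma \ref{lem:second} uses only the symmetry of the Markov generator $L$, whereas Proposition \ref{prop:tensor} uses independence. A substitute for that proposition would be needed to treat dependent models, such as random transpositions or Glauber dynamics at high temperature.

\end{document}
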